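# A Sharp Size Threshold for Linear Models of Uncapacitated Barge Routing with a Free Last Port

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alfandari et al. model barge container ship routing on $n$ ports with $O(n^2)$ constraints and let the model choose the last port. They show that the problem is polynomial when capacity and time are unconstrained and empty containers can be leased and stored for free. We determine how tight a model of this special case can be, among models in which prices appear only in the objective. Call a model $\rho$-tight if its bound never exceeds the best profit attainable after multiplying all revenues by $\rho$, where not sailing is allowed. We give a linear program of size $O(n^2)$ that is $3/2$-tight. For every fixed $\rho<3/2$, we prove that a $\rho$-tight linear program needs $\Omega(n^3)$ inequalities, and this size already suffices for an exact one. With $k\le\log_2 n$ binary variables, the optimal size for such $\rho$ is $\Theta(n^3/2^k)$. These bounds use no complexity assumption. Under the Strong Exponential Time Hypothesis, we also show that trying every last port is an essentially optimal algorithm on sparse instances.

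*Keywords:* Barge Container Ship Routing, Extended Formulations, Integrality Gap, Nonnegative Rank, Disjunctive Programming

## 1. Introduction

A barge line leaves a sea port, calls at some ports on its way upstream, turns at a last port, and calls at some ports on its way back. Alfandari et al. [1] introduced two compact MIP models for this Barge Container Shipping Problem (BCSP), in which the last port is a decision variable. For splittable demands they report LP gaps below 2%, measured with the last port fixed.

Their Theorem 2 identifies a polynomial case, given by three assumptions:

1. The capacity of the ship never binds.
2. The turnaround time is unconstrained, and charter and idle costs are zero.
3. Leasing and storing empty containers cost nothing.

For a fixed last port, this case has an exact linear program of size $O(n^2)$. The proof in [1] then tries every last port. Combining these programs into one gives size $O(n^3)$, a factor $n$ more than the models of [1].

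We ask whether better variables or valid inequalities can avoid this factor, and how tight a smaller model can be if they cannot. Profit is a difference and may be close to zero, so relative gaps do not separate models in the worst case. We instead measure the factor $\rho$ by which revenues must grow before some route earns the bound that the model reports.

*Contributions.* For this special case and for constraints that do not depend on prices, we determine the optimal order of size for every fixed $\rho\ge1$.

- Adding $O(n^2)$ variables and constraints to the models of [1] achieves $\rho=3/2$ (Theorem 2). Their original relaxations achieve no finite $\rho$ (Observation 1).
- Every fixed $\rho<3/2$ requires $\Omega(n^3)$ inequalities (Theorem 4). Moreover, a model of size $o(n^3)$ fails on almost all instances of an explicit family.
- For $\rho<3/2$, the optimal size with $k\le\log_2 n$ binary variables is $\Theta(n^3/2^k)$ (Corollary 1).

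Thus no size between quadratic and cubic improves the guarantee by a constant. The lower bound also applies to every price-independent model of the full BCSP that covers this special case.

Section 2 reviews earlier work. Section 3 defines the problem and gives a conditional bound on running time. Section 4 presents two models, Section 5 proves that their sizes are optimal, and Section 6 concludes.

## 2. Related Work

*Route design with a fixed ordering of ports.* The last port is given in [15] and [13], and is chosen by the model in [1]. With a fixed last port, our special case is the selection problem of Rhys [16], which is solved by one minimum cut. We know of no earlier lower bound on the size of models for the choice of the last port. Table 1 compares the models discussed here.

Table 1: LP models under Assumptions 1–3.

| Model | Last port | Size | Guarantee $\rho$ |
|---|---|---|---|
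| [1], proof of Theorem 2 | fixed | $O(n^2)$ | $1$ |
| [1], relaxations of $M_1^S$ and $M_2^S$ | free | $O(n^2)$ | none |
| $M_3$, Section 4.1 | free | $O(n^2)$ | $3/2$ |
| any price-independent model | free | $o(n^3)$ | at least $3/2-o(1)$ |
| $M_4$, Section 4.2 | free | $O(n^3)$ | $1$ |

*Formulations of disjunctions.* Our exact model uses the construction of Balas [2], with a logarithmic encoding as in [19]. Our quadratic model uses product variables as in [18]. Conforti, Di Summa and Faenza [6] show that Balas' construction for two polytopes is optimal in its number of additional variables. We count inequalities for a union of $n$ polytopes. A close relative of our problem is the non-empty subgraph polytope of [7], also a union over the choice of one vertex. Our proof uses the fact that one call at the last port serves both directions, and we claim nothing about that polytope.

*Lower bounds for linear programs.* We use Yannakakis' factorization argument [21], the notion of model from [3, 4], and Fiorini's hyperplane separation bound (see [17]). Turning locally consistent distributions into lower bounds for general linear programs goes back to [4], and was developed in [12, 8, 10]. The partition in Lemma 2 is a variant of the density-restoring partition of [9]. To our knowledge, the existing transfer theorems lose at least logarithmic factors in size. Lemma 3 loses only a constant, and it allows both the rows and the columns of the matrix to hold pointers. We need both features.

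## 3. Notation and Problem Definition

### 3.1. Problem Definition

The ports are $1,\dots,n$, numbered from the sea. A superscript $\delta\in\{+,-\}$ denotes the outbound or inbound direction. A *price vector* $\pi=(r,F,K)$ consists of:

- $r^\delta_{ij}\ge0$ for $i<j$: the net revenue from the whole demand between $i$ and $j$ in direction $\delta$;
- $F_i\ge0$: the cost of one call at port $i$;
- $0=K_1\le K_2\le\dots\le K_n$: the cost of sailing to each port and back.

Every line calls at the sea port, so we include its dues in $K_2,\dots,K_n$ and set $F_1=0$. Under Assumptions 1–3, it is optimal to ship no empty containers and to serve all demand between called ports. This leaves the following problem.

**Definition 1.** A *route* $R=(\ell,S^+,S^-)$ consists of a last port $\ell$ and sets $S^+,S^-\subseteq\{1,\dots,\ell-1\}$ of intermediate calls. Its revenue and cost are

$$\mathrm{rev}(R)=\sum_\delta\ \sum_{\substack{i<j\\ i,j\in S^\delta\cup\{\ell\}}}r^\delta_{ij},\qquad \mathrm{cost}(R)=K_\ell+F_\ell+F(S^+)+F(S^-).$$

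Its profit is $\mathrm{rev}(R)-\mathrm{cost}(R)$. For $\rho\ge1$, let

$$\mathrm{OPT}_\rho(\pi)=\max_R\ \big(\rho\cdot\mathrm{rev}(R)-\mathrm{cost}(R)\big).$$

We follow the MIP models of [1]. The last port is charged once, the two directions are chosen independently, and $\ell=1$ (not sailing) is allowed. Definition 1 of [1] is more restrictive: it excludes $\ell=1$ and takes the inbound calls among the outbound ones. Theorems 1 and 4 hold under either convention, since the routes they construct obey both restrictions.

### 3.2. Models and Their Tightness

**Definition 2.** A *model of size $s$ with $k$ binary variables* for $n$ ports consists of:

(i) a set $Q$, defined by $s$ linear inequalities, any number of linear equations, and the requirement that $k$ of the variables be binary;

(ii) a point $y(R)\in Q$ for every route $R$;

(iii) an affine function $g_\pi$ for every price vector $\pi$, such that $g_\pi(y(R))$ is the profit of $R$ under $\pi$.

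The set $Q$ and the points $y(R)$ do not depend on $\pi$. The model's bound is $\mathrm{val}(\pi)=\sup_Q g_\pi$, which is at least $\mathrm{OPT}_1(\pi)$. The model is *$\rho$-tight* if $\mathrm{val}(\pi)\le\mathrm{OPT}_\rho(\pi)$ for all $\pi$, and *exact* if it is 1-tight. It is an *LP model* if $k=0$.

Take unit demands on all pairs, a large capacity and zero times. The LP relaxations of $M_1^S$ and $M_2^S$ in [1] are then LP models of size $O(n^2)$. They remain LP models after adding auxiliary variables or valid inequalities that do not depend on prices.

**Observation 1.** *For $n\ge3$, these two relaxations are not $\rho$-tight for any $\rho$.*

*Proof.* Let $r^+_{13}=1$, let $K_i=\rho$ for $i\ge3$, and let all other prices be zero. Then $\mathrm{OPT}_\rho=0$. In the notation of [1], set $\chi_1=\chi_2=z_{13}=1/2$ and ship nothing else. Set $x=1$ at both copies of port 1 and $x=1/2$ elsewhere, and balance the containers by leasing and storing. This point is feasible and has value $1/2$. □

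### 3.3. Hardness of Choosing the Last Port

Suppose that prices are polynomially bounded integers and that only $n^{1+o(1)}$ pairs, listed explicitly, have positive revenue. Trying every last port with the flow algorithm of [5] then takes time $n^{2+o(1)}$. A short reduction, in the spirit of [11], shows that this exponent is conditionally optimal.

**Theorem 1.** *Assume the Strong Exponential Time Hypothesis. For no $\varepsilon>0$ can one decide in time $O(n^{2-\varepsilon})$ whether $\mathrm{OPT}_1>0$, even with polynomially bounded integer prices and $O(n\log^2n)$ pairs of positive revenue.*

*Proof.* Let $\mathcal A,\mathcal B$ be families of $N$ non-empty subsets of a set of size $g=\lceil\log^2N\rceil$. Under the hypothesis, one cannot decide in time $O(N^{2-\varepsilon})$ whether some $A\in\mathcal A$ and $B\in\mathcal B$ are disjoint [20].

Put $H=N+1$ and $K=0$. After port 1, place the following ports in order:

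- A port for each $B$, with call cost $2|B|-1$ and outbound revenue 2 to each element of $B$.
- A port for each element $c$, with call cost $H$ and outbound revenue $H$ to each $A$ with $c\notin A$.
- A port for each $A$, with call cost $gH$ and inbound revenue $gH$ to port 1.

If $A\cap B=\emptyset$, call at port 1 in both directions, call at $B$ and its elements outbound, and turn at $A$. The profit is 1.

Conversely, consider a route with positive profit. An intermediate call at a port $A$ earns at most its cost. If $A$ is the last port, its inbound revenue is at most its cost. Count a call at $B$ together with its revenue. It contributes at most 1, and it contributes a positive amount only if it is outbound and all elements of $B$ are called. These contributions total at most $N$.

Finally, count a call at $c$ together with its revenue to a last port $A$. It contributes at most 0, and it contributes $-H$ unless the last port is a set $A$ with $c\notin A$. Positive profit therefore forces all elements of some $B$ to be called and to lie outside the last port $A$. □

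## 4. Two Models with a Free Last Port

### 4.1. A Model of Quadratic Size

We use the following variables:

- $\chi_\ell$ indicates that $\ell$ is the last port;
- $a^\delta_i$ indicates an intermediate call at $i$ in direction $\delta$;
- $v^\delta_{i\ell}$, for $i<\ell$, stands for the product $a_i^\delta\chi_\ell$;
- $b^\delta_{ij}$, for $i<j$, is the fraction of the demand that is served.

The LP model $M_3$ is

$$\max\ \sum_{\delta}\sum_{i<j}r^\delta_{ij}b^\delta_{ij}-\sum_\ell(K_\ell+F_\ell)\chi_\ell-\sum_{\delta}\sum_iF_ia^\delta_i\tag{1}$$

subject to the following constraints, for both directions and all indices:

$$\sum_\ell\chi_\ell=1,\qquad\chi\ge0,\tag{2}$$

$$0\le v^\delta_{i\ell}\le\chi_\ell,\qquad a^\delta_i=\sum_{\ell>i}v^\delta_{i\ell},\tag{3}$$

$$0\le b^\delta_{ij}\le a^\delta_i,\qquad b^\delta_{ij}\le v^\delta_{ij}+a^\delta_j.\tag{4}$$

Every route gives a feasible point with the right objective value. The variables of [1] are $x=a+\chi$ and $z=\bar Db$, where $\bar D$ is the demand. With this substitution, (2)–(4) are valid for the full BCSP and can be added to $M_1^S$ or $M_2^S$.

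**Theorem 2.** *The model $M_3$ has size $O(n^2)$ and is $3/2$-tight.*

*Proof.* Fix a feasible point and let $\Gamma$ be its total cost in (1). Split each $b^\delta_{ij}$ into $\min(b^\delta_{ij},v^\delta_{ij})$ and a remainder. By (4), the remainder is at most $\min(a^\delta_i,a^\delta_j)$. Let $V^\delta$ be the revenue of the first parts in direction $\delta$, and let $V^0$ be the revenue of all remainders. The objective value is $V^++V^-+V^0-\Gamma$. We construct three random routes, each of expected cost at most $\Gamma$.

For the first route, draw $\ell$ from the distribution $\chi$. Put each $i<\ell$ into $S^\delta$ with probability $v^\delta_{i\ell}/\chi_\ell$. The expected cost is $\Gamma$, and the expected revenue is at least $V^++V^-$.

For the second route, draw $\theta$ uniformly from $(0,1)$ and define

$$T^+=\{i:a^+_i+\chi_i>\theta\},\qquad T^-=\{i:a^-_i>\theta\},\qquad U=\max\Big\{i:\sum_{j\ge i}\chi_j>\theta\Big\}.$$

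The port $U$ has distribution $\chi$, and (3) gives $T^+,T^-\subseteq\{1,\dots,U\}$. Let $\ell=\max(T^+\cup T^-\cup\{1\})$ and $S^\delta=T^\delta\setminus\{\ell\}$. Since $K$ is nondecreasing and $F_1=0$, this route costs at most $K_U+F(T^+)+F(T^-)$, whose expectation is $\Gamma$.

An outbound pair is served with probability at least $\min(a_i^++\chi_i,\,a_j^++\chi_j)\ge b^+_{ij}$. An inbound pair is served with probability at least $\min(a_i^-,a_j^-)$. The expected revenue is thus at least $V^++V^0$.

The third route exchanges the two directions and has expected revenue at least $V^-+V^0$.

A uniform choice among the three routes has expected revenue at least $\frac23(V^++V^-+V^0)$. Hence $\mathrm{OPT}_{3/2}\ge V^++V^-+V^0-\Gamma$. □

The second route also shows that $M_3$ returns the optimal profit when all revenue is outbound. The difficulty arises because one call at the last port serves both directions.

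*Example.* Take five ports with $F_2=\dots=F_5=1$ and $K=0$. Give revenue 1 to the demands $2\to3$, $2\to4$, $3\to5$, $4\to1$ and $5\to1$. No route has positive profit. In $M_3$, however, we may set

$$\chi_4=\chi_5=v^+_{24}=v^+_{35}=v^-_{14}=v^-_{15}=1/2$$

and serve half of each demand. This earns $5/2$ at cost 2. The model collects revenue between ports 2 and 3 although it calls them under different last ports.

### 4.2. An Exact Model

Let $0\le k\le\log_2n$ and $G=\lceil n/2^k\rceil$. Divide the ports into at most $2^k$ blocks of at most $G$ ports each, and give the blocks distinct $k$-bit labels. Let $C_c$ be the set of ports that occupy position $c$ in their block.

The model $M_4$ extends $M_3$. For each bit, it has a binary variable equal to the sum of $\chi_\ell$ over the blocks in which that bit is 1. It also has continuous variables $e^\delta_{ijc}$ for $i<j$ and $c\le G$, with

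$$b^\delta_{ij}\le v^\delta_{ij}+\sum_{c=1}^Ge^\delta_{ijc},\qquad e^\delta_{ijc}\le\sum_{\ell\in C_c,\ \ell>j}v^\delta_{i\ell},\qquad e^\delta_{ijc}\le\sum_{\ell\in C_c,\ \ell>j}v^\delta_{j\ell}.\tag{5}$$

**Theorem 3.** *The model $M_4$ has $k$ binary variables and size $O(n^3/2^k)$, and it is exact.*

*Proof.* The size is $O(n^2G)$. Every route satisfies (5) when each $e^\delta_{ijc}$ is the smaller of its two upper bounds.

At any feasible point, the binary variables force $\chi$ to be supported on one block. Each $C_c$ then contains at most one port with $\chi_\ell>0$, so

$$b^\delta_{ij}\le v^\delta_{ij}+\sum_{\ell>j}\min(v^\delta_{i\ell},v^\delta_{j\ell}).\tag{6}$$

Draw $\ell$ from $\chi$, draw $\theta$ uniformly from $(0,1)$, and let $S^\delta=\{i<\ell:v^\delta_{i\ell}>\theta\chi_\ell\}$. The expected cost equals the cost in (1). Each pair is served with probability equal to the right-hand side of (6). Some route therefore earns at least the objective value. □

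## 5. Lower Bounds on the Size of Any Model

Our main result shows that the defect in the example cannot be repaired at subcubic size.

**Theorem 4.** *For every $\rho\in[1,3/2)$ there are constants $C,\eta>0$ with the following property. For every sufficiently large $n$ and every $\zeta\in(0,\eta]$, there is a finite family of price vectors on $n$ ports such that:*

*(i) all revenues are positive, all call costs are 0 or 1, and $K=0$;*

*(ii) every member has $0<\mathrm{OPT}_1\le\mathrm{OPT}_\rho\le\zeta$;*

*(iii) any model of size $s$ with $k$ binary variables has $\mathrm{val}\le\eta$ on at most a fraction $C\,2^k(s+1)/n^3$ of the family.*

Since $\zeta$ is arbitrary, every LP model of size $o(n^3)$ also has an unbounded relative LP gap in the sense of [1], once $n$ is large.

The proof has three steps. A small model expresses a matrix of profits through few nonnegative rank-one terms. We then show that, under a suitable signed weighting, each term has weight at least $-O(n^{-3})$. Finally, we construct instances whose matrix has constant negative weight.

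### 5.1. From Models to Matrices

**Lemma 1.** *Consider a model of size $s$ with $k$ binary variables, and a finite set of price vectors with $\mathrm{val}(\pi)\le\eta$. The matrix with entries $\eta-g_\pi(y(R))$, indexed by these vectors and by routes, is a sum of at most $2^k(s+1)$ nonnegative rank-one matrices.*

*Proof.* Group the routes by the binary coordinates of $y(R)$. Fixing these coordinates for one group turns $Q$ into a non-empty polyhedron on which $\eta-g_\pi\ge0$. By Farkas' lemma, on this polyhedron $\eta-g_\pi$ is a nonnegative combination of the constant 1 and the $s$ slack functions. Evaluating at the points $y(R)$ gives $s+1$ terms for each group. □

### 5.2. A Bound for Rectangles

Write $[N]=\{1,\dots,N\}$. The *density* of a subset of a finite set is its probability under the uniform distribution.

A non-empty set $P\subseteq[N]^I$ is *$L$-spread with core $J\subseteq I$* if two conditions hold. Its tuples agree on $J$. In each coordinate outside $J$, no value occurs in more than a fraction $1/L$ of its tuples.

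**Lemma 2.** *Let $L\ge1$. Every subset of $[N]^I$ can be partitioned into $L$-spread sets so that, for each integer $e\ge0$, the parts with cores of size at least $e$ have total density at most $(L/N)^e$.*

*Proof.* Start from the set of tuples not yet assigned. While some unfixed coordinate takes one value in more than a fraction $1/L$ of the current tuples, fix it to that value. This ends with an $L$-spread set, whose core is the set of fixed coordinates. Remove that set and repeat.

Consider the first part whose core has size at least $e$. After the first $e$ fixings in its construction, at least a fraction $L^{-e}$ of the unassigned tuples remained, and they had density at most $N^{-e}$. The unassigned tuples therefore had density at most $(L/N)^e$. They include this part and all later ones. □

Now fix a set $I=A\sqcup B$ of $m$ indices and finite alphabets $\Sigma_i$ for $i\in I$. Each index has a *pointer* $p_i\in[N]$ and a *table* $\tau_i:[N]\to\Sigma_i$. A *row* is a pair $(p_A,\tau_B)$, and a *column* is a pair $(p_B,\tau_A)$. Thus each side holds pointers into the tables of the other side.

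A row and a column determine the *output* $o=(\tau_i(p_i))_{i\in I}$ in $\Omega=\prod_i\Sigma_i$. For a uniform row and an independent uniform column, $o$ is uniform on $\Omega$.

**Lemma 3.** *Let $d\ge1$ be an integer and let $\gamma>0$. Suppose $w:\Omega\to[-1,1]$ satisfies $\mathbb E[w(o)\mid o_J]\ge\gamma$ for every $J\subseteq I$ with $|J|<d$ and every value of $o_J$. Then, for every set $X$ of rows and every set $Y$ of columns,*

$$\mathbb E\big[w(o)\,\mathbf 1_X\mathbf 1_Y\big]\ge-C_0/N^d,$$

*where $C_0$ depends only on $m$, $d$ and $\gamma$.*

*Proof.* (i) *Partition of the rectangle.* For each integer $\alpha\ge1$, let $P_\alpha$ be the set of tuples $p_A$ for which $\{\tau_B:(p_A,\tau_B)\in X\}$ has density in $(2^{-\alpha},2^{1-\alpha}]$. Define sets $P'_\beta$ of tuples $p_B$ from $Y$ in the same way. These sets partition $X\times Y$ into rectangles indexed by $(\alpha,\beta)$.

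Fix $(\alpha,\beta)$ and put

$$\lambda=64m\gamma^{-2}\ln(16/\gamma),\qquad L=\lambda(\alpha+\beta).$$

Since $\gamma\le1$,

$$2^{\alpha+\beta}\exp\big(-\gamma^2L/(64m)\big)=(\gamma/8)^{\alpha+\beta}\le\gamma/8.\tag{7}$$

Apply Lemma 2 to $P_\alpha$ and to $P'_\beta$. Call a pair of parts *good* if the sizes of their cores sum to less than $d$.

For any other pair, there is an $e\in\{0,\dots,d\}$ such that the two cores have sizes at least $e$ and $d-e$. The portion of $X\times Y$ covered by these other pairs therefore has density at most

$$(d+1)(L/N)^d\,2^{2-\alpha-\beta}.$$

Summed over all $(\alpha,\beta)$, this is $C_0/N^d$, where

$$C_0=4(d+1)\lambda^d\sum_{\alpha,\beta\ge1}(\alpha+\beta)^d2^{-\alpha-\beta}<\infty.$$

As $w\ge-1$, it remains to show that each good pair contributes a nonnegative amount.

(ii) *Good pairs.* Let the cores be $J_A$ and $J_B$, and let $X'\times Y'$ be the corresponding subrectangle of $X\times Y$. Write $\mathbb E'$ for the uniform average over it. For $f:\Omega\to[-1,1]$, let $f^A$ be obtained by averaging $f$ over the coordinates in $A\setminus J_A$. We claim that

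$$\mathbb E'f(o)\ge\mathbb E'f^A(o)-\gamma/2.\tag{8}$$

This is trivial if $J_A=A$, so assume otherwise. Fix a tuple $p_B$ that occurs in $Y'$. For any tables $\tau_A$, let $\Psi(\tau_A)$ and $\Psi_0(\tau_A)$ be the averages of $f(o)$ and $f^A(o)$ over the rows of $X'$, against the column $(p_B,\tau_A)$.

The pointers $p_i$ with $i\in J_A$ are constant on $X'$. Call the table entries to which they point the *core entries*. If $\tau_A$ is uniform among all tables, then $\Psi_0$ is the conditional expectation of $\Psi$ given the core entries.

For a uniform row of $X'$, the probabilities of the possible tuples $p_A$ differ by at most a factor 2. Hence $\Pr(p_i=u)\le2/L$ for all $i\in A\setminus J_A$ and $u\in[N]$. Changing the entry $\tau_i(u)$ changes $\Psi$ by at most $c_{iu}=2\Pr(p_i=u)$, and

$$\sum_{i\in A\setminus J_A}\sum_u c_{iu}^2\le\frac4L\cdot2m=\frac{8m}L.$$

No other non-core entry affects $\Psi$.

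McDiarmid's inequality [14] states that a function of independent variables with difference bounds $c_{iu}$ falls more than $x$ below its mean with probability at most $\exp(-2x^2/\sum c_{iu}^2)$. Applied for each value of the core entries, it gives

$$\Pr\big(\Psi<\Psi_0-\gamma/4\big)\le\exp\big(-\gamma^2L/(64m)\big).$$

The tables with $(p_B,\tau_A)\in Y'$ have density more than $2^{-\beta}$. By (7), this event has probability at most $\gamma/8$ among them. Since $\Psi-\Psi_0\ge-2$ always, its average over these tables is at least $-\gamma/4-2\gamma/8=-\gamma/2$. Averaging over $p_B$ proves (8).

By symmetry, (8) also holds with $B$ in place of $A$. Apply (8) to $w$, and then its symmetric version to $w^A$. The resulting function is $\mathbb E[w\mid o_{J_A\cup J_B}]$, which is at least $\gamma$ everywhere. Thus $\mathbb E'w(o)\ge\gamma-\gamma/2-\gamma/2=0$. □

### 5.3. The Hard Instances

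*Proof of Theorem 4.* Choose an integer $t\ge2$ with $3-1/t>2\rho$, and put $N=\lfloor(n-1)/(t+1)\rfloor$. We assume $N\ge2$. After port 1, place $t$ consecutive *groups* of $N$ ports, then $N$ *terminals*, and then any remaining ports.

We use Section 5.2 with $A=\{1,\dots,t\}$ and $B=\{0\}$. The alphabets are $\Sigma_0=[t]$ and $\Sigma_i=\{0,1\}$ for $i\in A$.

(i) *Rows are price vectors.* A row $(p_1,\dots,p_t,\tau_0)$ *selects* port $p_i$ of group $i$. Selected ports and terminals have call cost 1, and all other ports have call cost 0. We set $K=0$. The following pairs are *heavy*:

- outbound, between the selected ports of consecutive groups;
- outbound, from the selected port of group $\tau_0(q)$ to terminal $q$, for each $q$;
- inbound, from each terminal to port 1.

Give revenue $1/\rho$ to each heavy pair and zero to the others. Then add $\zeta/(\rho n^2)$ to every revenue. The family consists of these price vectors, indexed by the rows, and it satisfies statement (i).

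For any route, form a graph whose nodes are its paid calls and the inbound call at port 1. Its edges are the heavy pairs that the route serves. The outbound heavy pairs form a tree, and the inbound ones form a star. Outbound and inbound calls are different nodes, except at the last port. The graph therefore consists of two forests sharing at most one node, and so it is a forest.

Consequently, a route serves at most as many heavy pairs as it has paid calls. There are fewer than $n^2$ pairs in total, so $\mathrm{OPT}_\rho\le\zeta$. A trip from port 1 to an unselected group port has positive revenue and no cost. This proves statement (ii).

(ii) *Columns are routes.* The route of a column $(p_0,\tau_1,\dots,\tau_t)$ turns at terminal $p_0$ and calls at port 1 in both directions. Its other calls are outbound, at each port $u$ of each group $i$ with $\tau_i(u)=1$.

Given a row, $o_0$ is the group linked to the last port. For $i\ge1$, $o_i$ says whether the selected port of group $i$ is called. The cost of the route and the number of heavy pairs it serves are, respectively,

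$$c(o)=1+\sum_{i=1}^to_i,\qquad h(o)=1+o_{o_0}+\sum_{i=1}^{t-1}o_io_{i+1}.$$

Put $\Delta=c-h/\rho$. The profit of the route lies between $-\Delta(o)$ and $-\Delta(o)+\zeta$.

(iii) *A signed weighting.* Consider three distributions on $\Omega$, each with $o_0$ uniform. Write $x=(o_1,\dots,o_t)$.

| | Distribution of $x$ | $\mathbb E[c\mid o_0]$ | $\mathbb E[h\mid o_0]$ |
|---|---|---|---|
| $\mu_1$ | the unit vector with its 1 in position $o_0$ | $2$ | $2$ |
| $\mu_2$ | all ones with probability $1/t$, otherwise zero; independent of $o_0$ | $2$ | $2$ |
| $\mu_3$ | a uniform unit vector, independent of $o_0$ | $2$ | $1+1/t$ |

Let $\mu=\mu_1+\mu_2-\mu_3$. On any pair $(o_0,o_i)$, the marginals of $\mu_2$ and $\mu_3$ cancel. On $x$, the marginals of $\mu_1$ and $\mu_3$ cancel. Every two-coordinate marginal of $\mu$ is therefore nonnegative. Nevertheless,

$$\sum_o\mu(o)\Delta(o)=2-\frac{3-1/t}{\rho}<0.$$

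Add to $\mu$ a positive multiple of the uniform distribution, small enough that this sum stays negative. Rescale the result by a positive factor to obtain $w:\Omega\to[-1,1]$. All its two-coordinate marginals are positive, so Lemma 3 applies with $d=3$ and some $\gamma>0$.

Under each of the four distributions used, $o_0$ is uniform and the conditional mean of $\Delta$ does not depend on $o_0$. Hence there is an $\eta>0$ such that, for uniform $o$,

$$\mathbb E[w(o)\Delta(o)\mid o_0]=-2\eta\quad\text{for every value of }o_0.\tag{9}$$

The constants $t$, $\gamma$ and $\eta$ depend only on $\rho$.

(iv) *Counting rank-one terms.* Fix a model. Let $X_0$ be the set of rows with $\mathrm{val}\le\eta$, and let $\varphi$ be its density. Define a matrix $M$ whose entry is $\eta$ minus the profit in the rows of $X_0$, and zero in all other rows. Then $0\le M\le t+1+\eta$. Since $\zeta\le\eta$, we have $|M-\Delta(o)|\le\eta$ in the rows of $X_0$.

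For a fixed row and a uniform column, $x$ is uniform and independent of $o_0$. By (9), every row of $X_0$ has an average of $w(o)M$ of at most $-2\eta+\eta$. Therefore

$$\mathbb E[w(o)M]\le-\eta\varphi.\tag{10}$$

By Lemma 1, $M$ is a sum of at most $2^k(s+1)$ nonnegative rank-one matrices. Each is bounded entrywise by $M$, so it equals $\kappa\,f f'^{\top}$ with $0\le\kappa\le t+1+\eta$ and vectors $f,f'$ with entries in $[0,1]$. The matrix $ff'^{\top}$ is the average of the indicators of the rectangles $\{f>\theta\}\times\{f'>\theta'\}$, over independent uniform $\theta,\theta'\in(0,1)$. Lemma 3 now gives

$$\mathbb E[w(o)M]\ge-2^k(s+1)(t+1+\eta)\,C_0/N^3.\tag{11}$$

Since $N=\Theta(n)$, inequalities (10) and (11) prove statement (iii). □

### 5.4. The Threshold

**Corollary 1.** *Fix $\rho\ge1$, and consider models in the sense of Definition 2.*

*(i) If $\rho<3/2$, the least size of a $\rho$-tight model with $k$ binary variables is $\Theta(n^3/2^k)$, uniformly for $0\le k\le\log_2n$.*

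*(ii) If $\rho\ge3/2$, the least size of a $\rho$-tight LP model is $\Theta(n^2)$.*

*Proof.* A $\rho$-tight model has $\mathrm{val}\le\eta$ on the whole family of Theorem 4. Hence $C2^k(s+1)\ge n^3$. Together with Theorem 3, this proves (i).

The upper bound in (ii) is Theorem 2. For the lower bound, take $1<i<j<n$. Set $F_i=1$ and $r^+_{ij}=1/\rho$, with all other prices zero, so that $\mathrm{OPT}_\rho=0$. On routes with last port $n$, the negated profit is $x_i-x_ix_j/\rho$, where $x$ is the indicator vector of $S^+$. These $\binom{n-2}2$ functions are linearly independent. Lemma 1 with $\eta=0$ gives $s+1\ge\binom{n-2}2$. □

## 6. Conclusion

In the polynomial case of [1], making the last port a decision raises the size of an exact price-independent linear model from quadratic to cubic. At quadratic size the models of [1] can still be tightened, to the guarantee $3/2$. Every fixed improvement on that guarantee needs the same order of size as an exact model.

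These are worst-case statements, and they do not conflict with the small gaps observed in [1]. The size bounds do not cover cutting planes generated after the prices are known, or general integer variables. The constraints of $M_3$ remain valid when capacity or turnaround time binds, but we prove no guarantee there. Their effect on the benchmark instances with a free last port remains to be tested.
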